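\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[RDA without Stable Patches]{Reconstructed Discontinuous Approximation without Stable Patches: Optimal Convergence and Preconditioning on Randomly Perturbed Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The reconstructed discontinuous approximation reaches any degree $m$ with one unknown per element by fitting polynomials on element patches. Its error and condition number estimates need a uniform bound on the Lebesgue constants of the patches, which is obtained by taking patches much wider than those used in computations. We remove this requirement for small random perturbations of any quasi-uniform simplicial mesh of a convex polygon or polyhedron. For fixed $m$, the following holds with probability at least $1-C\exp(-h^{-\gamma})$, simultaneously for all patches of bounded width on which the fitting problems are uniquely solvable, including patches of only $\dim\mathbb{P}_m$ elements. For solutions in $W^{m+1,p}$ with $p>2$, the symmetric and nonsymmetric interior penalty methods have energy error $O(h^m)$, and the symmetric method has $L^2$ error $O(h^{m+1})$. The piecewise constant preconditioner is optimal after a block correction whose factorization and application have linear cost. An example with cubic fitting on the ten nearest elements shows that these results hold even though the Lebesgue constants grow at least like $h^{-2}$ and the interpolant loses an order. In the same example the method fails to converge on exceptional perturbations.

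\noindent\textbf{keywords}: discontinuous Galerkin method; reconstructed discontinuous approximation; Lebesgue constant; random mesh; percolation; preconditioning.
\end{abstract}

\maketitle

\section{Introduction}
Discontinuous Galerkin (DG) methods \cite{ABCM} provide high-order accuracy on general meshes, at the cost of many unknowns in each element. The reconstructed discontinuous approximation of Li, Ming, Sun and Yang \cite{LMSY} keeps only one. On each element $K$, a polynomial of degree $m$ is fitted to the values in a patch $S(K)$, and the resulting piecewise polynomials serve as trial and test functions in a DG form. Li, Liu and Yang \cite{LLY} required the fit to be exact at the barycenter of $K$. They proved that the stiffness matrix is then spectrally equivalent to the matrix $A_0$ of the piecewise constant space. Preconditioners of this kind have since been developed for interface problems \cite{LLYZ} and Darcy flow \cite{Cui}.

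The estimates in \cite{LMSY,LLY} contain the largest Lebesgue constant of a patch. This constant is known to be bounded when the patches have radius of order $m^2h$, and hence of order $m^{2d}$ elements \cite{LMT,LMSY}. Computations use a small multiple of $\dim\Pm$ elements and still show optimal rates. In \cite[Remark 2]{LLY}, the authors consider patches of exactly $\dim\Pm$ elements. They warn that the Lebesgue constant may then grow rapidly under refinement and spoil the convergence, and they accept wider patches as the cost of avoiding this.

In this paper, we show that the Lebesgue constant can indeed grow rapidly, but that on typical meshes its growth does not affect the order of convergence. We take any quasi-uniform simplicial mesh of a convex polytope in two or three dimensions, and move its vertices independently by at most $\sigma h$, with $\sigma>0$ small and fixed. We assume only that the patches have bounded width and that the method is defined. For solutions in $W^{m+1,p}(\Omega)$ with $p>2$, Theorem \ref{th_main} gives
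\[
\en{u-u_h}\le Ch^m\|u\|_{W^{m+1,p}(\Omega)},\qquad
\|u-u_h\|_{L^2(\Omega)}\le Ch^{m+1}\|u\|_{W^{m+1,p}(\Omega)},
\]
outside an event of probability at most $C\exp(-h^{-\gamma})$. The second estimate is for the symmetric scheme. The scheme is that of \cite{LLY} without any change, the constants are deterministic, and there are no logarithmic factors.

The preconditioner does need a change. We add exact solves on a computable set of elements around the unstable patches. The condition number is then bounded on every quasi-uniform mesh, whatever the Lebesgue constants are (Theorem \ref{th_prec}). On randomly perturbed meshes, these solves have linear total cost with the same high probability.

These results cannot come from a better bound on the Lebesgue constant. For cubic fitting on the ten nearest elements of the standard triangular mesh, we prove that after a random perturbation this constant is typically at least of order $h^{-2}$. The interpolant then loses an order, and the uncorrected preconditioner gives a condition number at least of order $h^{-4}$. There are also exceptional perturbations on which the method is defined and does not converge, so the result cannot hold on all meshes (Theorem \ref{th_example}).

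The closest earlier work concerns finite elements on degenerate simplices. The maximum angle condition is not necessary for convergence \cite{HKK}. Ku\v{c}era \cite{Kucera} and Duprez, Lleras and Lozinski \cite{DLL} treat suitably isolated groups of degenerate elements by making the interpolant a single polynomial on each group, and we use this idea in Lemma \ref{le_app}. In our setting the groups are neither of bounded size nor well separated. We handle them with a first passage distance \cite{Kesten} and a radius above which the mesh behaves as if all patches were stable. Such radii, and higher integrability estimates above them, are known tools in stochastic homogenization \cite{AD,GNO}. The random perturbation of an arbitrary input is the smoothed analysis of Spielman and Teng \cite{ST}. Local least squares fitting at random points is studied in \cite{Storn,TAS}, where enough samples are taken to control the fitting operator. Here that operator is allowed to be unstable.

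Section \ref{sec_pre} fixes the notation. Section \ref{sec_space} studies the reconstructed space in the presence of unstable patches. Section \ref{sec_ell} gives deterministic error estimates and the preconditioner. The main theorem is proved in Section \ref{sec_random}, and the example is analyzed in Section \ref{sec_example}. Section \ref{sec_con} concludes the paper.

\section{Preliminaries}\label{sec_pre}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded convex polytope, and let $A$ be a constant symmetric positive definite matrix. We consider the problem
\begin{equation}\label{eq_pde}
-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.
\end{equation}
Let $\Th$ be a conforming simplicial mesh of $\Omega$ with $N$ elements such that
\begin{equation}\label{eq_qu}
\text{every $K\in\Th$ has diameter at most $h$ and contains a ball of radius $h/C_{\rm qu}$.}
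\end{equation}
The barycenter of $K$ is $x_K$, and the diameter of a face $e$ is $h_e$. We write $\Pm$ for the polynomials of degree at most $m$, where $m\ge1$, and set $n_m:=\dim\Pm$.

Positive constants $c,C$ may depend on $\Omega$, $C_{\rm qu}$, $A$, $m$, the patch width $\ell$, the penalty $\mu$, and any integrability exponents in the statement. They never depend on $h$ or on the choice of patches. They depend on the parameters $t$ and $\sigma$ introduced later only where we say so. We write $a\simeq b$ if $ca\le b\le Ca$. In particular, $N\simeq h^{-d}$.

We regard $\Th$ as a graph whose edges are the interior faces. Let $\dist$ be the graph distance, and let $B(K,s):=\{L\in\Th:\dist(K,L)\le s\}$. A generic segment from $K$ to $L$ lies in $\Omega$ and meets at most $C(1+|x_K-x_L|/h)$ elements. This observation and a comparison of volumes give
\begin{equation}\label{eq_balls}
\dist(K,L)\simeq |x_K-x_L|/h,\qquad \#B(K,s)\simeq\min(s^d,N)\quad (s\ge 1/2).
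\end{equation}
Thus the counting measure on $\Th$ is doubling.

Let $U_h^0$ be the piecewise constant space. For $v\in U_h^0$, we write $v_K$ for its value on $K$ and $\av{v}_B$ for its arithmetic mean over $B\subset\Th$. We set $\|v\|_q:=\av{|v|^q}_{\Th}^{1/q}$.

For a piecewise $H^2$ function $w$, the jump is $\jump{w}=w^+n^++w^-n^-$ on interior faces and $\jump{w}=wn$ on boundary faces. We define the energy density $\D w\in U_h^0$ and the energy norm by
\[
(\D w)_K^2:=N\Big(\|\nabla w\|_{L^2(K)}^2+h\|\nabla (w|_K)\|_{L^2(\partial K)}^2+h^{-1}\|\jump{w}\|_{L^2(\partial K)}^2\Big),\qquad \en{w}:=\|\D w\|_2 .
\]
For $v\in U_h^0$, we have $(\D v)_K\simeq h^{-1}\sum_{e\subset\partial K}|\jump{v}_e|$. We need the following standard Sobolev--Poincar\'e inequality.

\begin{lemma}\label{le_poin}
Let $v\in U_h^0$ and $B=B(K,s)$ with $s\ge1$. There is a number $c_B$, equal to zero if an element of $B$ has a boundary face, such that
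\[
\av{|v-c_B|^2}_B^{1/2}\le Csh\,\av{(\D v)^{3/2}}_{B(K,Cs)}^{2/3}.
\]
\end{lemma}
\begin{proof}
We may assume $s\le C/h$, since larger balls equal $\Th$. Let $\tilde v$ be the continuous piecewise linear function that equals the mean of the adjacent values of $v$ at each interior vertex and vanishes at boundary vertices. Extend it by zero to $\mathbb{R}^d$. On each element $L$,
\[
h^{-1}|\tilde v-v|+|\nabla\tilde v|\le C\sum_{\overline{L'}\cap \overline L\ne\varnothing}(\D v)_{L'}.
\]
Apply the Sobolev--Poincar\'e inequality from $W^{1,3/2}$ to $L^2$ on a Euclidean ball of radius $Csh$ whose concentric half contains the elements of $B$. If one of them has a boundary face, then $\tilde v$ vanishes on a fixed fraction of this ball by convexity, and no constant needs to be subtracted.
\end{proof}

\section{The Reconstructed Space with Unstable Patches}\label{sec_space}
We recall the reconstruction of \cite{LLY}. Fix an integer $\ell\ge1$. For each element $K$, let $S(K)$ be any set with $K\in S(K)\subset B(K,\ell)$. Given $v\in U_h^0$, the polynomial $\R_Kv$ solves
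\begin{equation}\label{eq_ls}
\min_{P\in\Pm}\sum_{L\in S(K)}(P(x_L)-v_L)^2\quad\text{subject to } P(x_K)=v_K .
\end{equation}
The solution is unique exactly when the following condition holds. It is our only further hypothesis on the patches, and it allows $\#S(K)=n_m$.

\begin{assumption}\label{as_1}
For each $K\in\Th$, no nonzero polynomial in $\Pm$ vanishes at all $x_L$, $L\in S(K)$.
\end{assumption}

We set $(\R v)|_K:=(\R_Kv)|_K$ and $U_h^m:=\R U_h^0$. A continuous function is reconstructed from its values at the barycenters. Then $\R$ is linear and $\R P=P$ for all $P\in\Pm$.

Let $1/\Lambda_K$ be the smallest singular value of the matrix with entries $((x_L-x_K)/h)^\alpha$, $L\in S(K)$, $|\alpha|\le m$. By the equivalence of norms on $\Pm$, the number $\Lambda_K$ is comparable to the Lebesgue-type constant $\Lambda(m,K)$ of \cite{LLY}. The next lemma is a local form of estimates in \cite[Lemmas 3 and 7]{LLY}.

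\begin{lemma}\label{le_basic}
For $v\in U_h^0$ and $K\in\Th$,
\[
\|\R_Kv\|_{L^\infty(K)}\le C\Lambda_K\max_{S(K)}|v|,\qquad (\D v)_K\le C\sum_{L\in B(K,1)}(\D\R v)_L .
\]
\end{lemma}
\begin{proof}
Comparison with the constant $v_K$ in \eqref{eq_ls} shows that $|\R_Kv(x_L)|\le C\max_{S(K)}|v|$ for $L\in S(K)$. The definition of $\Lambda_K$ then gives the first estimate. If $x$ lies on a face shared by $K$ and $L$, the constraint gives
\[
|v_K-v_L|\le|\R_Kv(x_K)-\R_Kv(x)|+|\jump{\R v}(x)|+|\R_Lv(x)-\R_Lv(x_L)| .
\]
On a boundary face, the same bound holds with the terms for $L$ omitted. Inverse estimates give the second estimate.
\end{proof}

We now describe where the unstable patches lie. The construction has two steps and depends on a threshold $t\ge1$.

Step 1. An element $K$ is \emph{bad} if $\Lambda_K>t$. An interior face is \emph{frozen} if both of its elements belong to $B(K,\ell)$ for some bad $K$. Let $\delta(K,L)$ be the least number of nonfrozen faces on a path from $K$ to $L$. This is a pseudodistance, and $\delta\le\dist$. The \emph{cluster} of $K$ is $\Cl(K):=\{L:\delta(K,L)=0\}$. The clusters partition $\Th$, and $B(K,\ell)\subset\Cl(K)$ if $K$ is bad.

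Step 2. Let $\xi_i(K)$ be the $i$-th coordinate of $x_K/(4h)$. It changes by at most $1/2$ across a face. We define $r\in U_h^0$ by
\begin{equation}\label{eq_r}
\phi_i^\pm(K):=\max_{L\in\Th}\big(\pm\xi_i(L)-\delta(K,L)\big),\qquad
r_K:=1+\tfrac12\max_{1\le i\le d}\big(\phi_i^+(K)+\phi_i^-(K)\big).
\end{equation}
The function $r$ can be computed by $2d$ runs of Dijkstra's algorithm, in $O(N\log N)$ operations. If no element is bad, then $r\equiv1$. In general, $r_K$ is a scale above which $\delta$ and $\dist$ are comparable around $K$.

\begin{lemma}\label{le_r}
We have $r\ge1$, and
\begin{equation}\label{eq_rprop}
|r_K-r_L|\le\delta(K,L),\qquad \dist(K,L)\le C\big(\delta(K,L)+r_K-1\big).
\end{equation}
In particular, $r$ is constant on clusters, and $\Cl(K)=\{K\}$ if $r_K=1$. Moreover, there is a simple path $\Gamma$ starting at $K$, with $\#\Gamma$ faces of which $b(\Gamma)$ are frozen, such that
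\begin{equation}\label{eq_path}
b(\Gamma)-\tfrac12\#\Gamma\ge r_K-1 .
\end{equation}
\end{lemma}
\begin{proof}
Each $\phi_i^\pm$ is $1$-Lipschitz for $\delta$, and hence so is $r$. The two numbers $\phi_i^\pm(K)\mp\xi_i(K)$ are nonnegative, and their sum is at most $2(r_K-1)$. Thus $r_K\ge1$ and
\[
|\xi_i(L)-\xi_i(K)|\le\delta(K,L)+2(r_K-1).
\]
With \eqref{eq_balls}, this proves \eqref{eq_rprop}. For some $i$, some sign and some $L$, we have
\[
\pm(\xi_i(L)-\xi_i(K))-\delta(K,L)\ge r_K-1.
\]
If $\Gamma$ is a simple path realizing $\delta(K,L)$, the left side is at most $\frac12\#\Gamma-(\#\Gamma-b(\Gamma))$.
\end{proof}

The following estimate takes the place of the stability of the reconstruction. It holds because an unstable patch that receives zero data returns zero.

\begin{lemma}\label{le_local}
If $z\in U_h^0$ vanishes on $\Cl(K)$, then
\[
(\D\R z)_K\le Cth^{-1}\max_{B(K,\ell+1)}|z| .
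\]
\end{lemma}
\begin{proof}
By inverse estimates, the left side is at most $Ch^{-1}\max_{L\in B(K,1)}\|\R_Lz\|_{L^\infty(L)}$. If such an $L$ is bad, then $S(L)\subset B(L,\ell)\subset\Cl(K)$, so $\R_Lz=0$. Otherwise Lemma \ref{le_basic} applies with $\Lambda_L\le t$.
\end{proof}

Next we construct an approximation whose data come from a single polynomial on each cluster. Functions on $\Omega$ are extended to $\mathbb{R}^d$ by a fixed operator that is bounded in all Sobolev norms.

\begin{lemma}\label{le_app}
Let $1\le k\le m$, $2\le p<\infty$ and $u\in W^{k+1,p}(\Omega)$. There is $v\in U_h^0$ such that
\begin{equation}\label{eq_apploc}
(\D(u-\R v))_K\le Ct\,r_K^k\,h^{k-d/2}|u|_{H^{k+1}(\omega_K)},\qquad K\in\Th,
\end{equation}
where $\omega_K$ is the Euclidean ball of radius $Cr_Kh$ about $x_K$. Moreover,
\begin{equation}\label{eq_app}
\|r^{-k-d}\,\D(u-\R v)\|_p\le Cth^k\|u\|_{W^{k+1,p}(\Omega)} .
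\end{equation}
\end{lemma}
\begin{proof}
Let $\Cl$ be a cluster, and let $r_\Cl$ be the value of $r$ on it. By \eqref{eq_rprop}, there is a Euclidean ball $\omega_\Cl$ of radius $\rho=Cr_\Cl h$ containing every element within graph distance $\ell+1$ of $\Cl$. The averaged Taylor polynomial $P_\Cl\in\mathbb{P}_k$ on this ball satisfies \cite[Chapter 4]{BS}
\begin{equation}\label{eq_BH}
\rho^{d/2}\|u-P_\Cl\|_{L^\infty(\omega_\Cl)}+\sum_{j=1}^2\rho^j|u-P_\Cl|_{H^j(\omega_\Cl)}\le C\rho^{k+1}|u|_{H^{k+1}(\omega_\Cl)} .
\end{equation}
Set $v_L:=P_{\Cl(L)}(x_L)$ for all $L$.

Fix $K$, and put $\Cl=\Cl(K)$ and $z_L:=v_L-P_\Cl(x_L)$. Then $z$ vanishes on $\Cl$, and $u-\R v=(u-P_\Cl)-\R z$. For $L\in B(K,\ell+1)$ we have $r_L\simeq r_K$, so $\omega_{\Cl(L)}\subset\omega_K$ if the constant in the radius of $\omega_K$ is large enough. Hence
\[
|z_L|\le|(P_{\Cl(L)}-u)(x_L)|+|(u-P_\Cl)(x_L)|\le C(r_Kh)^{k+1-d/2}|u|_{H^{k+1}(\omega_K)}.
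\]
We bound $\R z$ by Lemma \ref{le_local}, and $u-P_\Cl$ by \eqref{eq_BH} and the trace inequality. Since $k+1-d/2\le k$, this proves \eqref{eq_apploc}.

By H\"older's inequality on $\omega_K$,
\[
N^{-1}\big(r_K^{-k-d}(\D(u-\R v))_K\big)^p\le C(th^k)^p\,r_K^{-d-1}|u|^p_{W^{k+1,p}(\omega_K)} .
\]
We also have
\begin{equation}\label{eq_overlap}
r_K^{-d-1}\mathbf{1}_{\omega_K}(x)\le C(1+|x-x_K|/h)^{-d-1},
\end{equation}
and the sum of the right side over $K$ is bounded uniformly in $x$. Summation gives \eqref{eq_app}.
\end{proof}

The norm equivalence of \cite{LLY} degenerates when some $\Lambda_K$ is large. We show that it is restored by changing the data on the set
\[
\Ob:=\{K\in\Th:r_K>1\}.
\]
The constant does not depend on the number, size or position of the clusters.

\begin{lemma}\label{le_smooth}
There is a linear map $\Sm:U_h^0\to U_h^0$ such that $\Sm v=v$ outside $\Ob$ and
\[
\en{\R\Sm v}\le Ct\en{v},\qquad v\in U_h^0 .
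\]
\end{lemma}
\begin{proof}
Let $\delta_\partial(K)$ be the $\delta$-distance from $K$ to the set of elements with a boundary face. Define
\[
\psi_{KL}:=(r_K-\delta(K,L))_+,\qquad \Psi_K:=\sum_L\psi_{KL},\qquad \zeta_K:=\frac{\min(r_K,1+\delta_\partial(K))}{r_K},
\]
and set $(\Sm v)_K:=\sum_L\pi_{KL}v_L$ with $\pi_{KL}:=\zeta_K\psi_{KL}/\Psi_K$. These quantities depend on $K$ only through its cluster, so $\Sm v$ is constant on clusters. If $r_K=1$, then $\zeta_K=1$ and $\psi_{KL}=0$ for $L\neq K$. Thus $\Sm v=v$ outside $\Ob$.

Let $K'$ be a neighbor of $K$, so that $r_{K'}\simeq r_K$. By \eqref{eq_rprop}, both $\psi_{K\cdot}$ and $\psi_{K'\cdot}$ are supported in a ball $B=B(K,Cr_K)$. Since $\psi_{KL}\ge r_K/2$ on $B(K,r_K/2)$, we have $\Psi_K\ge cr_K\#B$. The same holds for $\Psi_{K'}$. The Lipschitz bound on $r$ gives
\[
|\psi_{KL}-\psi_{K'L}|\le2,\qquad|\Psi_K-\Psi_{K'}|\le2\#B,\qquad|\zeta_K-\zeta_{K'}|\le2/r_K .
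\]
Therefore $|\pi_{KL}-\pi_{K'L}|\le C/(r_K\#B)$.

Let $c_B$ be given by Lemma \ref{le_poin}. If $\zeta_K=\zeta_{K'}=1$, both rows of $\pi$ sum to one. Otherwise $B$ contains an element with a boundary face, and $c_B=0$. In both cases,
\[
|(\Sm v)_K-(\Sm v)_{K'}|=\Big|\sum_{L\in B}(\pi_{KL}-\pi_{K'L})(v_L-c_B)\Big|\le Ch\av{(\D v)^{3/2}}^{2/3}_{B(K,Cr_K)} .
\]
If $K$ has a boundary face, then $\zeta_K=1/r_K$ and $c_B=0$. Hence $\pi_{KL}\le C/(r_K\#B)$, and $|(\Sm v)_K|$ obeys the same bound. We have shown that
\[
\D\Sm v\le C\big(\mathcal{M}[(\D v)^{3/2}]\big)^{2/3},
\]
where $\mathcal{M}$ is the centered maximal operator on $\Th$. Its norm in $\|\cdot\|_{4/3}$ is bounded in terms of the doubling constant \cite[Chapter 2]{Heinonen}. Thus $\en{\Sm v}\le C\en{v}$.

Finally, put $y=\Sm v$. The function $y-y_K$ vanishes on $\Cl(K)$, and $\R y=\R(y-y_K)+y_K$. Lemma \ref{le_local} gives $(\D\R y)_K\le Ct\sum_{L\in B(K,\ell+1)}(\D y)_L$. Squaring and summing over $K$ finishes the proof.
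\end{proof}

\section{Error Estimates and Preconditioning for the Elliptic Problem}\label{sec_ell}
We write the interior penalty form as a sum $a_h=\sum_Ka_K$ of the local forms
\[
a_K(w,z):=\int_KA\nabla w\cdot\nabla z+\sum_{e\subset\partial K}\kappa_e\int_e\Big(-A\nabla(w|_K)\cdot\jump{z}+\theta A\nabla(z|_K)\cdot\jump{w}+\frac{\mu}{h_e}\jump{w}\cdot\jump{z}\Big).
\]
Here $\kappa_e=1/2$ on interior faces and $\kappa_e=1$ on boundary faces. The numerical solution $u_h\in U_h^m$ is defined by
\begin{equation}\label{eq_scheme}
a_h(u_h,z)=\int_\Omega fz+\sum_{e\subset\partial\Omega}\int_eg\Big(\theta A\nabla z\cdot n+\frac{\mu}{h_e}z\Big),\qquad z\in U_h^m .
\end{equation}
The scheme is symmetric for $\theta=-1$, in which case $\mu$ is taken sufficiently large. It is nonsymmetric for $\theta=1$, in which case any $\mu>0$ is allowed. The Cauchy--Schwarz and inverse trace inequalities give
\begin{equation}\label{eq_bc}
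N|a_K(w,z)|\le C(\D w)_K(\D z)_K,\qquad Na_K(w,w)\ge c(\D w)_K^2 .
\end{equation}
The first bound holds for piecewise $H^2$ functions. The second holds for all piecewise polynomials of degree $m$, so the required penalty does not depend on the patches.

If the solution $u$ of \eqref{eq_pde} belongs to $H^2(\Omega)$, then $a_h(u-u_h,z)=0$ for $z\in U_h^m$ \cite{ABCM}. For $v\in U_h^0$, we put
\[
E:=\D(u_h-\R v),\qquad F:=\D(u-\R v).
\]
From \eqref{eq_bc} we obtain C\'ea's estimate
\begin{equation}\label{eq_cea}
\|E\|_2\le C\|F\|_2 .
\end{equation}
For the $L^2$ error we must also know that $E$ does not concentrate where $r$ is large. This follows from a Meyers-type estimate, which we prove by Gehring's argument \cite{Gehring} restricted to the scales above $r$.

\begin{lemma}\label{le_meyers}
There are $\varepsilon_0\in(0,1]$ and $C$, both depending on $t$, such that
\[
\|E/r\|_{2+\varepsilon}\le C\|F\|_{2+\varepsilon},\qquad 0<\varepsilon\le\varepsilon_0 .
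\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $t$. Write $w:=u_h-\R v=\R y$ with $y\in U_h^0$.

We first prove a reverse H\"older inequality. There is a constant $M\ge2$ such that, for $s\ge r_{K_0}$, $B=B(K_0,s)$ and $\widehat B=B(K_0,Ms)$,
\begin{equation}\label{eq_rh}
\av{E^2}_B\le C\av{E^2}_{\widehat B}^{1/2}\Big(\av{E^{3/2}}_{\widehat B}^{2/3}+\av{F^2}_{\widehat B}^{1/2}\Big).
\end{equation}
Let $\chi_K:=\min(1,(2-\delta(K_0,K)/s)_+)$. This cutoff is constant on clusters, equals one on $B$, and changes by at most $1/s$ across an interior face. By \eqref{eq_rprop}, all elements within distance $2\ell+2$ of its support lie in a ball $B'=B(K_0,Cs)$. Let $c_{B'}$ be the number given by Lemma \ref{le_poin} for $y$, and take the test function $z:=\R(\chi(y-c_{B'}))$.

If $K$ is farther than $\ell+1$ from the support of $\chi$, then $(\D z)_K=\chi_K=0$. For the other $K$, we write
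\[
z-\chi_Kw=\R\big((\chi-\chi_K)(y-c_{B'})\big)-\chi_Kc_{B'} .
\]
The last term has zero energy density on $K$, because either $c_{B'}=0$ or $K$ has no boundary face. The argument of $\R$ vanishes on $\Cl(K)$. By Lemma \ref{le_local}, the numbers $Y_K:=(\D(z-\chi_Kw))_K$ satisfy
\[
Y_K\le C(sh)^{-1}\max_{B(K,\ell+1)}|y-c_{B'}|.
\]
For a suitable $M$, Lemmas \ref{le_poin} and \ref{le_basic} now give $\av{Y^2}_{B'}^{1/2}\le C\av{E^{3/2}}_{\widehat B}^{2/3}$. Since $a_h(w,z)=a_h(u-\R v,z)$, we get from \eqref{eq_bc}
\[
c\sum_K\chi_KE_K^2\le Na_h(u-\R v,z)-N\sum_Ka_K(w,z-\chi_Kw)\le C\sum_{B'}(FE+FY+EY).
\]
The Cauchy--Schwarz inequality and \eqref{eq_balls} yield \eqref{eq_rh}.

Next, define
\[
E_K^*:=\max_{s\ge r_K}\av{E^2}_{B(K,s)}^{1/2},\qquad\lambda_0:=\|E\|_2 .
\]
Then $E^*\ge\lambda_0$, since large balls equal $\Th$. Let $\lambda>\lambda_0$ and $E_K^*>\lambda$. The set of $s\ge r_K$ with $\av{E^2}_{B(K,s)}>\lambda^2$ is nonempty and bounded. Choose $s_K$ in this set, larger than half its supremum. Then $\av{E^2}_{B(K,s)}\le\lambda^2$ for all $s\ge2s_K$. With $\widehat B_K:=B(K,Ms_K)$, the estimate \eqref{eq_rh} becomes
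\[
\lambda\le C\av{E^{3/2}}_{\widehat B_K}^{2/3}+C\av{F^2}_{\widehat B_K}^{1/2}.
\]
For a small constant $\eta\in(0,1)$, the values below $\eta\lambda$ can be absorbed in the left side. This gives
\begin{equation}\label{eq_level}
\lambda^2\#\widehat B_K\le C\lambda^{1/2}\sum_{\widehat B_K\cap\{E>\eta\lambda\}}E^{3/2}+C\sum_{\widehat B_K\cap\{F>\eta\lambda\}}F^2 .
\end{equation}
If $L\in\widehat B_K$, then $r_L\le(M+1)s_K$. The ball $B(L,(M+1)s_K)$ contains $B(K,s_K)$ and has comparable cardinality. Hence $E^*>\eta\lambda$ on $\widehat B_K$, after decreasing $\eta$ if necessary.

By Vitali's lemma, there are disjoint balls $\widehat B_K$ whose triples cover $\{E^*>\lambda\}$. The mean of $E^2$ on each triple is at most $\lambda^2$. Summing \eqref{eq_level}, we find
\[
\sum_{\{E^*>\lambda\}}E^2\le C\lambda^{1/2}\sum_{\{\min(E,E^*)>\eta\lambda\}}E^{3/2}+C\sum_{\{F>\eta\lambda\}}F^2 .
\]
Multiply by $\varepsilon\lambda^{\varepsilon-1}$, where $0<\varepsilon\le1$, and integrate over $\lambda>\lambda_0$. Since $E^{3/2}\min(E,E^*)^{1/2+\varepsilon}\le E^2(E^*)^\varepsilon$, the result is
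\[
\sum E^2(E^*)^\varepsilon\le N\lambda_0^{2+\varepsilon}+C\varepsilon\sum E^2(E^*)^\varepsilon+C\sum F^{2+\varepsilon},
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$ the middle term is absorbed, and $\lambda_0$ is bounded by \eqref{eq_cea}. Finally, $E\le Cr^{d/2}E^*$, so $(E/r)^{2+\varepsilon}\le CE^2(E^*)^\varepsilon$. The lemma follows.
\end{proof}

We can now replace the largest Lebesgue constant in \cite[Theorem 1]{LLY} by the threshold $t$ and an average of a power of $r$.

\begin{theorem}\label{th_error}
Let Assumption \ref{as_1} hold, let $t\ge1$, and let $u\in W^{m+1,p}(\Omega)$ with $2<p<\infty$. With $q=2p(m+d)/(p-2)$, we have
\begin{equation}\label{eq_energy}
\en{u-u_h}\le Ct\,\|r\|_q^{m+d}\,h^m\|u\|_{W^{m+1,p}(\Omega)},\qquad\theta=\pm1 .
\end{equation}
For $\theta=-1$, there are $q'<\infty$ and $C'$, which depend also on $t$, such that
\begin{equation}\label{eq_L2}
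\|u-u_h\|_{L^2(\Omega)}\le C'\|r\|_{q'}^{m+2d+2}\,h^{m+1}\|u\|_{W^{m+1,p}(\Omega)} .
\end{equation}
\end{theorem}
\begin{proof}
Take $v$ from Lemma \ref{le_app} with $k=m$. Then \eqref{eq_energy} follows from \eqref{eq_cea}, \eqref{eq_app} and H\"older's inequality.

Let $\theta=-1$ and $e_h:=u-u_h$. Let $\varphi\in H_0^1(\Omega)$ solve $-\nabla\cdot(A\nabla\varphi)=e_h$. By convexity, $\|\varphi\|_{H^2(\Omega)}\le C\|e_h\|_{L^2(\Omega)}$. Let $v'$ be given by Lemma \ref{le_app} for $\varphi$, with $k=1$ and exponent $2$. Consistency, symmetry and \eqref{eq_bc} give
\[
\|e_h\|_{L^2(\Omega)}^2=a_h(e_h,\varphi-\R v')\le Cth\,\|r^{1+d}\,\D e_h\|_2\,\|e_h\|_{L^2(\Omega)} .
\]
Fix $0<\varepsilon\le\varepsilon_0$ with $2+\varepsilon<p$. Using $\D e_h\le E+F$, Lemma \ref{le_meyers}, the estimate \eqref{eq_app}, and H\"older's inequality twice, we obtain for $q'$ large enough
\[
\|r^{1+d}\,\D e_h\|_2\le C'\|r\|_{q'}^{d+2}\|F\|_{2+\varepsilon}\le C'\|r\|_{q'}^{m+2d+2}h^m\|u\|_{W^{m+1,p}(\Omega)} .
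\]
This proves \eqref{eq_L2}.
\end{proof}

We turn to the linear system. Identify $U_h^0$ with $\mathbb{R}^N$, and define the matrices $A_m$ and $A_0$ by
\[
y^TA_mv=a_h(\R v,\R y),\qquad y^TA_0v=\sum_e h_e^{-1}\int_e\jump{v}\cdot\jump{y} .
\]
Let $G:=(A_m+A_m^T)/2$. Then $v^TGv\simeq\en{\R v}^2$ and $v^TA_0v\simeq\en{v}^2$. We number the elements of $\Ob$ first, and write $G_{ij}$, $i,j=1,2$, for the corresponding blocks. The preconditioner has the balancing form of \cite{Mandel}:
\begin{equation}\label{eq_H}
H:=Q+(I-QG)A_0^{-1}(I-GQ),\qquad Q:=\begin{pmatrix}G_{11}^{-1}&0\\0&0\end{pmatrix}.
\end{equation}
If no element is bad, then $H=A_0^{-1}$, as in \cite{LLY}.

\begin{theorem}\label{th_prec}
On every mesh satisfying \eqref{eq_qu} and Assumption \ref{as_1}, and for every $t\ge1$, the eigenvalues of $HG$ lie in $[c,Ct^2]$. In particular, the spectral condition number satisfies $\kappa(HA_m)\le Ct^2$ for $\theta=-1$. For $\theta=1$, GMRES applied to $HA_m$ in the $H^{-1}$ inner product reduces the residual by a factor at most $(1-ct^{-4})^{k/2}$ in $k$ steps.
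\end{theorem}
\begin{proof}
Let $\Sigma$ and $\Sigma_0$ be the Schur complements of $G$ and $A_0$ obtained by eliminating $\Ob$. Block elimination gives
\[
G^{-1}=T\begin{pmatrix}G_{11}^{-1}&0\\0&\Sigma^{-1}\end{pmatrix}T^T,\qquad
H=T\begin{pmatrix}G_{11}^{-1}&0\\0&\Sigma_0^{-1}\end{pmatrix}T^T,\qquad
T=\begin{pmatrix}I&-G_{11}^{-1}G_{12}\\0&I\end{pmatrix}.
\]
Thus every eigenvalue of $HG$ is either $1$ or an eigenvalue of $\Sigma_0^{-1}\Sigma$.

The numbers $x^T\Sigma x$ and $x^T\Sigma_0x$ are the minima of $v^TGv$ and $v^TA_0v$ over all $v$ equal to $x$ outside $\Ob$. Lemma \ref{le_basic} gives $G\ge cA_0$, and hence $\Sigma\ge c\Sigma_0$. If $v$ is the minimizer for $A_0$, then Lemma \ref{le_smooth} gives
\[
x^T\Sigma x\le(\Sm v)^TG(\Sm v)\le Ct^2\,v^TA_0v=Ct^2\,x^T\Sigma_0x .
\]
This proves the eigenvalue bounds. With \eqref{eq_bc}, they imply
\[
v^TA_mv\ge c\,v^TH^{-1}v,\qquad y^TA_mv\le Ct^2(v^TH^{-1}v)^{1/2}(y^TH^{-1}y)^{1/2}.
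\]
For an operator with coercivity constant $c_1$ and norm $c_2$, the GMRES factor is at most $(1-c_1^2/c_2^2)^{k/2}$ \cite{EES}. This gives the last statement.
\end{proof}

The same proof allows $A_0^{-1}$ to be replaced by any spectrally equivalent symmetric matrix. The theorem is useful when $G_{11}$ is cheap to invert. We call two elements of $\Ob$ \emph{linked} if their graph distance is at most $2\ell+1$, and we call the connected components of this relation \emph{blocks}. Since $G_{KL}=0$ for $\dist(K,L)>2\ell+1$, the matrix $G_{11}$ is block diagonal. If the blocks have $N_1,N_2,\dots$ elements, it can be factorized and applied in $O(\sum_jN_j^3)$ operations.

\section{Randomly Perturbed Meshes}\label{sec_random}
Let $\widehat{\mathcal T}_h$ be any quasi-uniform simplicial mesh of $\Omega$. For each vertex $a$, let $\Pi_a$ be the affine hull of the smallest face of the polytope $\overline\Omega$ containing $a$, with $\Pi_a=\mathbb{R}^d$ for interior vertices. The random mesh $\Th$ is obtained by moving each vertex $a$, independently, to a point distributed uniformly in
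\[
\{x\in\Pi_a:|x-a|\le\sigma h\}.
\]
Thus boundary vertices slide along the boundary, and corners stay fixed.

We take $\sigma\in(0,1]$ so small that every outcome is a mesh of $\Omega$ satisfying \eqref{eq_qu}. After enlarging $h$ and $C_{\rm qu}$ by fixed factors, this holds for all $\sigma$ below a constant independent of $h$. The graph of the mesh is not random. We put $\beta:=\sum_{|\alpha|\le m}|\alpha|$, and we assume $h\le h_0$ for a sufficiently small constant $h_0$.

For a set $J$ of $n_m$ elements, let
\[
\Delta_J:=\det\big((x_L/h)^\alpha\big)_{L\in J,\,|\alpha|\le m}.
\]
This determinant does not depend on the choice of origin. It is a polynomial of degree at most $\beta$ in the displacements. We call $J$ \emph{admissible} if this polynomial is not identically zero.

\begin{lemma}\label{le_small}
If $J\subset B(K,\ell)$ is admissible, then $\Prob(|\Delta_J|\le\tau)\le C\sigma^{-1}\tau^{1/\beta}$ for all $\tau>0$.
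\end{lemma}
\begin{proof}
If finitely many affine spaces have no common point, then the largest of the distances from $x$ to them is bounded below by a positive number independent of $x$. The polytope has finitely many faces, and the spaces $\Pi_a$ for the vertices of $J$ all pass within $Ch$ of $x_K$. For $h\le h_0$ they therefore have a common point, which we take as the origin.

The spaces $\Pi_a$ are now invariant under scaling. As a function of the vertex positions divided by $h$, the determinant $\Delta_J$ is a nonzero polynomial on $\prod_a\Pi_a$. It is determined by the directions of these spaces and by the incidences of vertices and elements in $J$. Hence it belongs to a finite list independent of the mesh.

Let $V$ be the product of balls of radius $\sigma$ on which the scaled positions are uniformly distributed. The leading homogeneous part of a polynomial is unchanged by translation. Rescaling $V$ to unit size and using the equivalence of norms, we get $\sup_V|\Delta_J|\ge c\sigma^\beta$.

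The inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_V|P|\le(4n|V|/|Z|)^\beta\sup_Z|P|
\]
for a convex body $V\subset\mathbb{R}^n$, a subset $Z$ of positive measure, and a polynomial $P$ of degree at most $\beta$. Here $n\le C$, and we take $Z=V\cap\{|\Delta_J|\le\tau\}$.
\end{proof}

Suppose that Assumption \ref{as_1} holds for some patches on the realized mesh. Each $S(K)$ then contains a set $J$ with $\Delta_J\neq0$. This set is admissible, and Cramer's rule gives $\Lambda_K\le C_1/|\Delta_J|$.

We call an interior face \emph{suspect} if both of its elements lie in a ball $B(K,\ell)$ that contains an admissible $J$ with $|\Delta_J|\le C_1/t$. This definition does not involve the patches. For every choice of patches satisfying Assumption \ref{as_1}, all frozen faces are suspect.

A nonempty connected set $\Gamma$ of edges of the mesh graph is \emph{dense} if at least $\#\Gamma/(4\ell+6)$ of them are suspect. Let $X_K$ be the largest size of a dense set incident to $K$, with $X_K=0$ if there is none.

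\begin{lemma}\label{le_dom}
For every choice of patches satisfying Assumption \ref{as_1}, we have $r\le1+X$, and the block of any $K\in\Ob$ is contained in $B(K,X_K)$.
\end{lemma}
\begin{proof}
Call a simple path \emph{short-circuited} if more than half of its faces are frozen. If $r_K>1$, the path in \eqref{eq_path} is short-circuited, hence dense, and it has at least $2(r_K-1)$ faces. This proves the first claim.

Let $K$ and $L$ belong to the same block. Every element of $\Ob$ lies on a short-circuited path. So there are short-circuited paths $\Gamma_1,\dots,\Gamma_j$, with $K$ on $\Gamma_1$ and $L$ on $\Gamma_j$, such that consecutive paths are at distance at most $2\ell+1$. Choose such a sequence with $j$ minimal. Then nonconsecutive paths are disjoint, so no face belongs to more than two of them.

Join consecutive paths by shortest paths, and let $b:=\sum_ib(\Gamma_i)\ge j$. The resulting connected set has at most $2b+(2\ell+1)j\le(2\ell+3)b$ faces, and at least $b/2$ of them are frozen. It is therefore dense, and $\dist(K,L)\le X_K$.
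\end{proof}

\begin{lemma}\label{le_perc}
There is $C_0\geq1$ such that, for $t=C_0\sigma^{-\beta}$,
\begin{equation}\label{eq_tail}
\Prob(X_K\ge n)\le e^{-n},\qquad n\ge1 .
\end{equation}
For each $1\le q<\infty$, there are $C,\gamma>0$, independent of $h$ and $\sigma$, such that
\begin{equation}\label{eq_conc}
\Prob\big(\|1+X\|_q>C\big)\le C\exp(-h^{-\gamma}).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{le_small}, a given face is suspect with probability at most $\epsilon:=CC_0^{-1/\beta}$. We may assume $\epsilon<1$. This event depends only on the vertices of elements within distance $2\ell$ of the face. Among any $k$ faces, at least $ck$ depend on pairwise disjoint sets of vertices. Hence all $k$ are suspect with probability at most $\epsilon^{ck}$.

A connected set of $n$ edges incident to $K$ is traced by a walk of length $2n$ from $K$. There are thus at most $(d+1)^{2n}$ such sets. The probability that one of them is dense is at most
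\[
(d+1)^{2n}\,2^n\,\epsilon^{cn/(4\ell+6)}\le(2e)^{-n}
\]
for $C_0$ large. Summing over the sizes gives \eqref{eq_tail}.

Define $X_K^{(n)}\le X_K$ in the same way as $X_K$, using only sets of at most $n$ edges. Then $\Prob(X\ne X^{(n)})\le Ne^{-n}$. The variables $(1+X_K^{(n)})^q$ lie in $[0,(1+n)^q]$, and their expectations are at most $C$ by \eqref{eq_tail}. Each depends only on the vertices of $B(K,n+2\ell)$. By greedy coloring, they split into $k\le Cn^d$ classes of independent variables.

By Hoeffding's inequality, the sum over one class exceeds its expectation by $N/k$ with probability at most $\exp(-2Nk^{-2}(1+n)^{-2q})$. Take $n=\lceil N^{1/(2d+2q+1)}\rceil$. The probability in \eqref{eq_conc} is then at most $CNe^{-cn}$, which proves the claim.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{th_main}
Let $m,\ell\ge1$ and $2<p<\infty$. Let $\Th$ be the random mesh defined above, with $h\le h_0$, and set $t=C_0\sigma^{-\beta}$. There are $C,\gamma>0$, independent of $h$ and $\sigma$, and an event of probability at least $1-C\exp(-h^{-\gamma})$ on which the following statements hold for every family of patches $K\in S(K)\subset B(K,\ell)$ satisfying Assumption \ref{as_1}.
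\begin{enumerate}
\item[(i)] For $\theta=\pm1$ and every solution $u\in W^{m+1,p}(\Omega)$,
\[
\en{u-u_h}\le C\sigma^{-\beta}h^m\|u\|_{W^{m+1,p}(\Omega)} .
\]
\item[(ii)] We have $\kappa(HG)\le C\sigma^{-2\beta}$, and $G_{11}$ can be factorized in $CN$ operations. Each application of $H$ needs one solve with $A_0$ and $CN$ further operations.
\end{enumerate}
If $C$ and $\gamma$ are allowed to depend on $\sigma$, the event can be chosen so that in addition:
\begin{enumerate}
\item[(iii)] For $\theta=-1$ and every solution $u\in W^{m+1,p}(\Omega)$,
\[
\|u-u_h\|_{L^2(\Omega)}\le Ch^{m+1}\|u\|_{W^{m+1,p}(\Omega)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the event $\|1+X\|_q\le C$ from Lemma \ref{le_perc}, where $q$ is the larger of $2d$ and the exponent in \eqref{eq_energy}. By Lemma \ref{le_dom}, on this event $\|r\|_q\le C$ for all the patch families in question. Theorem \ref{th_error} gives (i).

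Theorem \ref{th_prec} gives the condition number in (ii). The block containing $K$ has at most $C(1+X_K)^d$ elements. Therefore
\[
\sum_jN_j^3\le C\sum_{K\in\Ob}(1+X_K)^{2d}\le CN .
\]
Since $G$ has at most $C$ nonzero entries in each row, the operation counts follow.

For (iii), we also require $q\ge q'$ and apply \eqref{eq_L2}.
\end{proof}

\begin{remark}
For a fixed solution, $H^{m+1}$ regularity is enough for the energy estimate in mean square. Suppose that Assumption \ref{as_1} holds almost surely, and let $\hat x_K$ be the unperturbed barycenters. By \eqref{eq_cea}, \eqref{eq_apploc} and \eqref{eq_overlap},
\[
\en{u-u_h}^2\le Ct^2h^{2m}\sum_K(1+X_K)^{2m+d+1}\int_{\mathbb{R}^d}\frac{|\nabla^{m+1}u(x)|^2\,dx}{(1+|x-\hat x_K|/h)^{d+1}} .
\]
Taking expectations and using \eqref{eq_tail} gives $\mathbf{E}\,\en{u-u_h}^2\le C\sigma^{-2\beta}h^{2m}\|u\|_{H^{m+1}(\Omega)}^2$.
\end{remark}

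\begin{remark}
Suppose that the patches are determined by the connectivity, as in \cite{LLY}. Then Assumption \ref{as_1} holds almost surely if each patch contains an admissible set, and otherwise it fails for every outcome. In particular, it holds almost surely if it holds on $\widehat{\mathcal T}_h$.

A patch also contains an admissible set if it is connected through faces and has at least $n_m+d$ vertices in the interior of $\Omega$. Indeed, list its elements so that each one after the first shares a face with an earlier one. At least $n_m$ of them then bring in a new interior vertex, and their barycenters can be prescribed independently.
\end{remark}

\section{An Example with Minimal Patches}\label{sec_example}
We show that Theorem \ref{th_main} covers reconstructions that are truly unstable, and that its exceptional event cannot be removed.

Divide $\Omega=(0,1)^2$ into $n^2$ equal squares. Cut each into a lower and an upper triangle along the diagonal of slope $-1$. Let $h=2/n$ and $m=3$, so that $n_m=10$. For a lower triangle $K$, we use coordinates $(x,y)$ centered at its unperturbed barycenter, with unit length $1/(3n)$. The ten nearest barycenters are
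\begin{equation}\label{eq_ten}
(0,0),\quad(\pm3,0),\quad(0,\pm3),\quad(1,1),\quad(-2,1),\quad(1,-2),\quad(-2,-2),\quad(4,1),
\end{equation}
where the tie between $(4,1)$ and $(1,4)$ is broken in favor of the former. Let $S(K)$ consist of these ten triangles. For an upper triangle, we reflect this patch in the center of the square.

If such a patch would touch or cross $\partial\Omega$, we use $B(K,\ell)$ instead. Here $\ell$ is fixed so large that this ball contains a $4\times4$ array of translates of $K$, whose barycenters determine a cubic. We keep all patches when the vertices are moved.

\begin{theorem}\label{th_example}
Fix a sufficiently small $\sigma>0$. For these patches, Assumption \ref{as_1} holds almost surely, and Theorem \ref{th_main} applies. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] For each $\vartheta<1$ there is $c>0$, depending on $\vartheta$ and $\sigma$, such that for all small $h$, with probability at least $\vartheta$,
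\[
\max_K\Lambda_K\ge ch^{-2},\qquad \kappa(A_0^{-1}G)\ge ch^{-4},\qquad\en{u-\R u}\ge ch^2\ \text{ for }u=x_1^3x_2 .
\]
\item[(ii)] For every nonzero solution $u\in C_0^\infty(\Omega)$, there is a sequence of perturbed meshes with $h\to0$, each satisfying Assumption \ref{as_1}, such that $\liminf\|u-u_h\|_{L^2(\Omega)}>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\sigma$. Put $W(s):=(s-1)(s+2)$. A cubic vanishing on $\{1,-2\}^2$ has the form $l_1W(x)+l_2W(y)$ with $l_1,l_2$ affine. Imposing the first five points of \eqref{eq_ten}, we find that the cubics vanishing at the first nine points are the multiples of
\[
P_0=(1-x+3y)W(x)-(1+3x-y)W(y).
\]
Thus these nine conditions are independent. At the tenth point, $P_0(4,1)=0$ and $\partial_xP_0(4,1)=-18$.

Let $\omega$ be the vector of scaled displacements of the vertices of the patch, and let $z_\omega$ be the tenth barycenter. For $\omega$ in a small neighborhood $\mathcal{U}$ of zero, the cubics vanishing at the first nine barycenters are the multiples of a polynomial $P_\omega$ that depends smoothly on $\omega$. Put $\tau(\omega):=P_\omega(z_\omega)$. The vertex at the right angle of the tenth triangle belongs to none of the other nine. Hence $\tau(0)=0$ and $\nabla\tau(0)\ne0$. The patch is unisolvent when $\tau\ne0$, so it is admissible. It follows that Assumption \ref{as_1} holds almost surely.

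(i) The quartic $u^*:=xyW(x)$ vanishes at the first nine points of \eqref{eq_ten} and equals $72$ at the tenth. Choose a cubic $Q_\omega$, smooth in $\omega$ and with $Q_0=0$, that agrees with $u^*$ at the first nine barycenters. If $\tau(\omega)\ne0$, then
\[
\R_Ku^*=Q_\omega+\frac{(u^*-Q_\omega)(z_\omega)}{\tau(\omega)}\,P_\omega .
\]
Shrink $\mathcal{U}$ so that the numerator and $\|\nabla P_\omega\|_{L^2(K)}$ stay away from zero. For small $\epsilon$, the event $\{\omega\in\mathcal{U},\ 0<|\tau|\le\epsilon\}$ has probability at least $c\epsilon$. On this event,
\begin{equation}\label{eq_blow}
\|\nabla\R_Ku^*\|_{L^2(K)}\ge c/\epsilon .
\end{equation}
This norm is invariant under scaling in two dimensions.

There are at least $ch^{-2}$ such patches with pairwise disjoint vertex sets. With $\epsilon=bh^2$, the bound \eqref{eq_blow} holds for one of them with probability at least $1-e^{-cb}$. We choose $b$ so that this is at least $\vartheta$.

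Lemma \ref{le_basic} and an inverse estimate now give $\Lambda_K\ge ch^{-2}$. Let $v$ take the values of $u^*$ at the barycenters of $S(K)$ and vanish elsewhere. Then $v^TA_0v\le C$ and $v^TGv\ge ch^{-4}$. For $v\equiv1$, the quotient $v^TGv/v^TA_0v$ equals $\mu$. This proves the bound on $\kappa$. Finally, $x_1^3x_2$ differs from $(3n)^{-4}u^*$ by a cubic. Hence \eqref{eq_blow} gives $\en{u-\R u}\ge h^4(ch^{-2}-C)$.

(ii) Fix $n$, and let all displacements tend to zero through meshes satisfying Assumption \ref{as_1}. By \eqref{eq_cea} with $v=0$, we have $\en{u_h}\le C\|u\|_{H^2(\Omega)}$. Along a subsequence, the polynomials $u_h|_K$ therefore converge. Their limits define a piecewise cubic $w_n$ on the unperturbed mesh, with the same energy bound, and $u_h\to w_n$ in $L^2(\Omega)$. It suffices to prove that no subsequence of $(w_n)$ tends to $u$ in $L^2(\Omega)$.

Let $v^-$ and $v^+$ be the values of $w_n$ at the lower and upper barycenters, indexed by the squares. On a patch of ten elements, the reconstruction is interpolation. In the limit, the ten values are thus the values of a cubic at the points \eqref{eq_ten}. They satisfy a fixed linear relation with coefficient $1$ at $(4,1)$. Let $c_\pm$ be its coefficients at $(0,\pm3)$. Testing the relation on $yW(y)$ and $yW(x)$ gives
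\[
30c_+-12c_-=0,\qquad -6c_++6c_-+18=0,
\]
so $c_+=-2$ and $c_-=-5$.

Let $T=(T_1,T_2)$ be the shifts of the grid. Away from a boundary layer of width $Ch$, the relations for lower and upper triangles read
\[
Z_1(T)v^-+Z_2(T)v^+=0,\qquad Z_1(T^{-1})v^++Z_2(T^{-1})v^-=0 .
\]
Here $Z_1$ equals $-2T_2-5T_2^{-1}$ plus terms free of $T_2$, and $Z_2$ involves only the powers $0$ and $-1$ of $T_2$. Eliminating $v^+$ gives $Z(T)v^-=0$, where
\[
Z(T):=Z_1(T)Z_1(T^{-1})-Z_2(T)Z_2(T^{-1}).
\]
This Laurent polynomial is independent of $n$. It is nonzero, because $T_2^2$ has coefficient $10$. Let $Z_*$ be the first nonzero homogeneous term in the Taylor series of $Z(e^{s_1},e^{s_2})$ at zero, and let $k$ be its degree.

Suppose that $w_n\to u$ along a subsequence. By the energy bound, $w_n$ differs from its barycenter values by $O(h)$ in $L^2(\Omega)$. Hence $v^-$, extended as a constant on each square, also tends to $u$. For $\varphi\in C_0^\infty(\Omega)$ and large $n$, we have
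\[
\int_\Omega v^-\,n^kZ(T^{-1})\varphi=0,
\]
and $n^kZ(T^{-1})\varphi\to Z_*(-\nabla)\varphi$ uniformly. Thus $Z_*(\nabla)u=0$. Since $u$ has compact support, the Fourier transform gives $u=0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec_con}
On randomly perturbed quasi-uniform simplicial meshes of a convex polytope, the reconstructed discontinuous approximation does not need stable patches. With high probability, bounded width and unique solvability of the fitting problems give the optimal energy rate for solutions in $W^{m+1,p}$, $p>2$, and the optimal $L^2$ rate for the symmetric scheme. The piecewise constant preconditioner is optimal after a block correction of linear cost. The example shows that both the exclusion of exceptional meshes and a correction of the preconditioner are needed.

The degree is fixed throughout, and we have not estimated how the constants depend on it. The results assume exact arithmetic, and the cost of the solve with $A_0$ is not analyzed here.

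\end{document}
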